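# Weighted $L_\infty$ Isotonic Regression without Parametric Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of Stout's theorem that the Min, Max and Avg weighted $L_\infty$ isotonic regressions on a connected directed acyclic graph with $n$ vertices and $m$ edges can be computed deterministically in $O(m\log n)$ worst-case time, with arithmetic at unit cost. The original proof depends on parametric search. Here this is replaced by a recursion in which each call finds one median and makes one pass in topological order.

**Keywords:** isotonic regression, $L_\infty$, minimax, DAG, divide and conquer

## 1 Introduction

Let $G=(V,E)$ be a directed acyclic graph (DAG) with $n$ vertices and $m$ edges, and write $u\preceq v$ when $G$ has a path, possibly of length zero, from $u$ to $v$. Call $g:V\to\mathbb R$ *isotonic* if $u\preceq v$ implies $g(u)\le g(v)$. Each vertex carries a real value $f(v)$ and a weight $w(v)\ge 0$. The *error* of $g$ is

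$$\max_{v\in V} w(v)\,|f(v)-g(v)|,$$

and an *$L_\infty$ isotonic regression* is an isotonic function of least error. There are usually many. Their pointwise infimum is called Min, their pointwise supremum Max, and the average of these two Avg. For instance, on the path $1\to2\to3$ with $f=(4,1,5)$ and $w=(1,2,1)$, the least error is 2, Min is $(2,2,3)$, and Max is $(2,2,7)$.

Regression under order constraints is a classical topic in statistics [2], and the $L_\infty$ version also arises in facility location [7]. The main theorem of Stout [13] is that Min, Max and Avg can be found in $O(m\log n)$ time. His proof calls on parametric search, and he asks whether the bound can be reached without it. We give an elementary deterministic algorithm that does so.

Section 2 reviews earlier work and fixes notation. Section 3 contains the algorithm and the proof. Section 4 notes that the same proof covers a class of nonlinear penalties, and Section 5 compares it with the earlier one.

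## 2 Background

As in [13], $G$ is connected, so $n\le m+1$. This serves only to shorten the time bounds, and for a disconnected graph one replaces $m$ by $m+n$. We take $n\ge2$, and arithmetic operations and comparisons cost unit time.

Kaufman and Tamir [7] solved the problem in $O(m\log n+n\log^2 n)$ time, using parametric search to select $O(\log n)$ error values and testing each for feasibility. Stout [13] kept their search and reduced the cost of a test to $O(m)$. Randomization avoids parametric search: the journal version of [13] includes an algorithm with $O(m\log n)$ expected time, and Kyng, Rao and Sachdeva [8] achieve $O(m)$ expected time. These results do not give the deterministic worst-case bound. Deterministic linear time is known for linear orders, trees and grids of fixed dimension [12]. For arbitrary DAGs we know of no earlier deterministic $O(m\log n)$ algorithm that avoids parametric search.

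Several ideas below are borrowed. Splitting a DAG at a trial regression value is a known technique [11]. The closest precedent is Stout's algorithm for regression values restricted to a finite set $S$ [13, Theorem 12], which propagates one-sided errors through the graph and halves $S$ at each stage. Pairing lines and cutting at the median of their crossings is due to Megiddo [10] and Dyer [5]. Discarding vertices that cannot improve a lower bound is used in [8]. Our contribution is a split that prunes the first and last vertices of violating pairs separately, so that the product of their numbers falls geometrically.

Only two outside results are used. A DAG can be topologically sorted in linear time. Also, given a list of $k$ reals, one can find a *median*, meaning a number $t$ with at most $k/2$ entries above it and at most $k/2$ below it, deterministically in $O(k)$ time [3].

### 2.1 Pairs of Vertices

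Let $P$ be the set of vertices of positive weight. For $u,v\in P$ and real $t$, define the signed errors

$$\mathrm{down}(u,t)=w(u)\,(f(u)-t),\qquad \mathrm{up}(v,t)=w(v)\,(t-f(v)).$$

The first is strictly decreasing in $t$ and the second strictly increasing. They cross at $t=\mathrm{mean}(u,v)$, with common value $e(u,v)$, where

$$\mathrm{mean}(u,v)=\frac{w(u)f(u)+w(v)f(v)}{w(u)+w(v)},\qquad e(u,v)=\frac{f(u)-f(v)}{1/w(u)+1/w(v)}.$$

On either side of the crossing, one function is above the common value and the other is below it. Hence, for every $t$,

$$\min\{\mathrm{down}(u,t),\mathrm{up}(v,t)\}\ \le\ e(u,v)\ \le\ \max\{\mathrm{down}(u,t),\mathrm{up}(v,t)\},\tag{1}$$

$$\mathrm{down}(u,t)-\mathrm{up}(v,t)\ \text{ has the same sign as }\ \mathrm{mean}(u,v)-t.\tag{2}$$

### 2.2 Min, Max, and Avg

The following reduction is standard (see [13]), and we include its proof. Throughout, $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. For $\epsilon\ge0$ let

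$$\begin{aligned}\mathrm{lo}_\epsilon(x)&=\max\{f(u)-\epsilon/w(u): u\in P,\ u\preceq x\},\\ \mathrm{hi}_\epsilon(x)&=\min\{f(v)+\epsilon/w(v): v\in P,\ x\preceq v\}.\end{aligned}$$

*Observation:* The least error of an isotonic function is

$$\epsilon^*=\max\bigl(\{0\}\cup\{e(u,v): u,v\in P,\ u\preceq v\}\bigr),$$

and $\mathrm{Min}=\mathrm{lo}_{\epsilon^*}$, $\mathrm{Max}=\mathrm{hi}_{\epsilon^*}$.

*Proof:* An isotonic $g$ has error at most $\epsilon$ iff $\mathrm{lo}_\epsilon\le g\le \mathrm{hi}_\epsilon$. If $\mathrm{lo}_\epsilon\le\mathrm{hi}_\epsilon$, then for all large $C$ both $\max\{\mathrm{lo}_\epsilon,-C\}$ and $\min\{\mathrm{hi}_\epsilon,C\}$ are such functions. So such functions exist iff $\mathrm{lo}_\epsilon\le\mathrm{hi}_\epsilon$, and in that case these bounds are their infimum and supremum. Finally, $\mathrm{lo}_\epsilon\le\mathrm{hi}_\epsilon$ says that all $u\preceq v$ in $P$ satisfy $f(u)-\epsilon/w(u)\le f(v)+\epsilon/w(v)$, that is, $e(u,v)\le\epsilon$. $\square$

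When all weights are positive, Min, Max and Avg are finite and are themselves regressions. At a vertex of weight zero the regressions may be unbounded below or above. The formulas then correctly give an infinite value, Avg is undefined at that vertex, and the truncation in the proof supplies a real-valued regression.

## 3 Arbitrary Partial Orders

Given $\epsilon^*$, one pass in topological order yields Min and one in reverse order yields Max. What remains is to maximize $e(u,v)$ over the pairs $u\preceq v$, of which there may be quadratically many.

**Theorem 1** (Stout [13]) *For real values $f$ and nonnegative weights $w$ on a connected DAG with $n\ge2$ vertices and $m$ edges, Min and Max, and Avg wherever both are finite, can be computed deterministically in $O(m\log n)$ worst-case time.*

A *subproblem* is a triple $(X,A,B)$ with $X\subseteq V$ and $A,B\subseteq X\cap P$. The sets $A$ and $B$ may overlap. Write $u\preceq_X v$ if there is a path from $u$ to $v$ with all its vertices in $X$. A *candidate* is a pair $(u,v)\in A\times B$ with $u\preceq_X v$. We will show that Algorithm A returns the maximum of $e$ over the candidates, so that

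$$\epsilon^*=\max\{0,\mathrm{Search}(V,P,P)\}.$$

---

$\mathrm{Search}(X,A,B)$:

1. If $A$ or $B$ is empty, return $-\infty$.
2. List $A$ as $u_0,\dots,u_{a-1}$ and $B$ as $v_0,\dots,v_{b-1}$, in any order, and let $k=\max\{a,b\}$. The *sample* consists of the pairs $(u_{i\bmod a},\,v_{i\bmod b})$, $0\le i<k$. Let $t$ be a median of their $k$ means.
3. For $x\in X$ let $D(x)=\max\{\mathrm{down}(u,t): u\in A,\ u\preceq_X x\}$.
4. Let $\lambda=\max_{v\in B}\ \min\{D(v),\mathrm{up}(v,t)\}$.
5. Split into a high and a low subproblem:
$$\begin{aligned}H&=\{x\in X: D(x)>\lambda\}, & A_H&=\{u\in A:\mathrm{down}(u,t)>\lambda\}, & B_H&=B\cap H,\\ L&=X\setminus H, & A_L&=A\cap L, & B_L&=\{v\in B:\mathrm{up}(v,t)>\lambda\}.\end{aligned}$$
6. Return $\max\{\lambda,\ \mathrm{Search}(H,A_H,B_H),\ \mathrm{Search}(L,A_L,B_L)\}$.

Algorithm A: Maximizing $e$ over the candidates of a subproblem

---

*Proof of Theorem 1:* We first note that

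$$\mathrm{down}(u,t)\le\lambda\ \text{ for }u\in A_L,\qquad \mathrm{up}(v,t)\le\lambda\ \text{ for }v\in B_H.\tag{3}$$

The first holds because $\mathrm{down}(u,t)\le D(u)\le\lambda$. The second holds because $\min\{D(v),\mathrm{up}(v,t)\}\le\lambda<D(v)$. It follows that $A_H\subseteq H$ and $B_L\subseteq L$, so both recursive calls are on subproblems.

*Each recursive call reduces $|A||B|$ to at most $7/8$ of its value.* By (3), every pair in $A_H\times B_H$, whether a candidate or not, has $\mathrm{down}(u,t)>\lambda\ge\mathrm{up}(v,t)$. By (2), its mean is above $t$. Likewise every pair in $A_L\times B_L$ has $\mathrm{down}(u,t)\le\lambda<\mathrm{up}(v,t)$, so its mean is below $t$.

Let $A'\times B'$ be either of these products. Since $t$ is a median, at least $k/2$ sample pairs lie outside it. So at least $k/4$ have their first vertex outside $A'$, or at least $k/4$ have their second vertex outside $B'$. A vertex is first in at most $\lceil k/a\rceil\le 2k/a$ sample pairs, and second in at most $2k/b$. Hence $|A\setminus A'|\ge a/8$ or $|B\setminus B'|\ge b/8$. In both cases $|A'||B'|\le\frac78ab$.

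*The returned value is correct.* Use induction on $|A||B|$, the case $0$ being step 1. By steps 3 and 4, $\lambda$ is the maximum of $\min\{\mathrm{down}(u,t),\mathrm{up}(v,t)\}$ over the candidates. By (1), it is at most the maximum of $e$ over them. Candidates of the two smaller subproblems are candidates of $(X,A,B)$, so the returned value is not too large.

It remains to show that every candidate $(u,v)$ with $e(u,v)>\lambda$ is a candidate of one of the smaller subproblems. Take a path from $u$ to $v$ in $X$, and note that $D$ is nondecreasing along it. By (1), at least one of the following holds.

- $\mathrm{down}(u,t)>\lambda$. Then $u\in A_H$. The path starts in $H$, so it lies entirely in $H$, and $v\in B_H$.
- $\mathrm{up}(v,t)>\lambda$. Then $v\in B_L$. The path ends in $L$, so it lies entirely in $L$, and $u\in A_L$.

*The time is $O(m\log n)$.* Each call receives the subgraph induced by $X$. Step 2 takes $O(k)=O(|X|)$ time. Step 3 is one pass in topological order, since $D(x)$ is the maximum of $D(y)$ over the edges $(y,x)$ of the subgraph, together with $\mathrm{down}(x,t)$ if $x\in A$. The other steps, including forming the two induced subgraphs, are scans. So a call, apart from its recursive calls, takes time linear in the size of its subgraph. A recursive call that stops at step 1 is charged to its parent.

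The sets $X$ at any one depth of the recursion are disjoint, so each depth costs $O(n+m)=O(m)$. At depth $j$ we have $|A||B|\le(7/8)^jn^2$, so there are $O(\log n)$ depths. This gives $\epsilon^*$ in $O(m\log n)$ time, and the Observation gives Min, Max and Avg in $O(m)$ more. $\square$

## 4 Penalty Functions

The analysis of Algorithm A used (1) and (2), but not the linearity of the errors. Suppose that giving $v$ the value $t$ incurs a penalty $p_v(t)$, and that the largest penalty is to be minimized.

**Corollary 2** *On a connected DAG, let each $p_v$ be continuous, zero at $f(v)$, and strictly increasing without bound as $t$ moves away from $f(v)$ in either direction. Put $s_v(t)=\mathrm{sign}(t-f(v))\,p_v(t)$. Suppose that values of $s_v$ and $s_v^{-1}$, and the zero of $s_u+s_v$, can be computed in constant time. Then the least and greatest isotonic functions minimizing the largest penalty can be computed in $O(m\log n)$ time.*

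*Proof:* Each $s_v$ is an increasing bijection of $\mathbb R$. Take $P=V$, $\mathrm{down}(u,t)=-s_u(t)$ and $\mathrm{up}(v,t)=s_v(t)$. These cross exactly once, which defines $\mathrm{mean}(u,v)$ and $e(u,v)$, and (1) and (2) hold. In Section 2.2 replace $f(v)\pm\epsilon/w(v)$ by $s_v^{-1}(\pm\epsilon)$. We have $s_u^{-1}(-\epsilon)\le s_v^{-1}(\epsilon)$ iff some $t$ makes both $\mathrm{down}(u,t)$ and $\mathrm{up}(v,t)$ at most $\epsilon$, which holds iff $e(u,v)\le\epsilon$. The rest of the proof is unchanged. $\square$

For comparison, [13, Theorem 13a] gives $O(n^2+m\log n)$ time for a wider class of penalties.

## 5 Final Comments

The proof of Theorem 1 in [13] is brief because the search for $\epsilon^*$ is quoted from [7]. That search must locate one of quadratically many crossings of lines with only $O(\log n)$ feasibility tests, and without listing the crossings. The standard deterministic method combines Megiddo's parametric search [9], Cole's acceleration of it [4], and a sorting network of logarithmic depth [1]. Fournier and Vigneron [6] describe this combination for a closely related problem.

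Algorithm A uses none of these three, and it performs no feasibility tests. It can do without them because it cuts on regression values instead of error values. Different parts of the graph then use different thresholds at no extra cost, and a single median is a good enough threshold for each part. The parts need not be balanced in size, since progress is measured by $|A||B|$.

Linear-time selection is the most advanced tool that remains. Even if the medians are found by sorting, the time is $O(m\log n+n\log^2n)$, matching Kaufman and Tamir. We do not know whether the $O(m)$ expected time of [8] can be attained deterministically on all DAGs.
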